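# The Square-Root Iteration Bound for Symmetric Optimization Is Essentially Optimal Unless Iterated Computation Can Be Parallelized

Claude

*Autonomous unpublished manuscript*

**Abstract** Started on the central path, a full Nesterov–Todd step algorithm reduces the duality gap of a symmetric optimization problem of rank $r$ by any fixed factor in $O(\sqrt r)$ iterations. We give a conditional proof that the exponent $1/2$ cannot be lowered. For every $\delta>0$, we encode a reversible computation with $T$ steps on $n$ bits in a semidefinite problem of rank $n^{O(1)}T^{2+\delta}$. This problem has small integer data and the identity as a center, and any fixed-factor reduction of its initial gap reveals the outcome of the computation. Suppose that a method achieves such a reduction in $O(r^\alpha)$ iterations with $\alpha<1/2$, each taking polynomial work and polylogarithmic parallel time in the bit model. It then yields a polynomial parallel speed-up for the iteration of any Boolean circuit, including repeated modular squaring. Nothing is assumed about its search directions, scalings, or access to the data. For linear optimization we obtain the exponent $1/4$, under a similar hypothesis on computations with very few bits.

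## 1 Introduction

Symmetric optimization (SO) deals with linear objectives over affine sections of a symmetric cone, and covers linear (LO), second-order cone (SOCO), and semidefinite optimization (SDO). Since the work of Nesterov and Todd [1], and its Jordan-algebraic treatment in [2, 3], the best general iteration bound for interior-point methods (IPMs) in terms of the rank $r$ has been proportional to $\sqrt r$. Wang and Bai [4] attained this bound with full Nesterov–Todd steps, using Darvay's transformation [5] of the centering equation. They closed by asking about other scalings, other transformations, and infeasible variants. Behind such questions lies a more basic one: can any choice of search direction give an exponent below $1/2$?

Smaller bounds are known in special situations. The rank can be replaced by the number of constraints, up to logarithmic factors, as shown by Lee and Sidford [6] for LO and by Song and Zhang [7] for SDO. The exponent $1/3$ is attainable for approximate $\ell_\infty$-regression (see, e.g., [8]) and for quadratic problems with M-matrices [9].

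The familiar lower bounds restrict the algorithm. Todd and Ye [10] showed that a class of long-step methods needs $\Omega(r^{1/3})$ iterations to reduce the gap by a constant factor. Bounds of order about $\sqrt r$ hold for methods that take short steps [11] or stay close to the central path [12]. The exponential bounds in [13] concern path-following methods and require very large data. Oracle bounds for parallel convex optimization [14, 15] assume that the data are hidden. None of these results applies to a method that inspects the constraint matrix and then does whatever linear algebra it likes. The P-completeness of LO [16, 17] does apply to such methods, but it does not determine an exponent.

Our aim is to determine the exponent for all such methods, under the hypothesis that iterating a Boolean circuit is inherently sequential. We consider problems with integer data for which $x^0=s^0=e$ is exactly centered, so that the initial gap is $r$. Fix any $\rho<1$. We prove the following.

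- If the gap of such SDO problems can be reduced to $\rho r$ with polynomial work in parallel time about $r^\alpha$, then $\tau$ iterations of any circuit of size $S$ can be computed with polynomial work in parallel time $S^{O(1)}\tau^{2\alpha+\delta}$, for every $\delta>0$ (Theorem 4.2).
- Consequently, under the hypothesis, no method whose iterations take polynomial work and polylogarithmic parallel time has an iteration exponent below $1/2$ (Corollary 4.1). A counterexample would break the sequentiality assumption behind the time-lock puzzles of Rivest, Shamir, and Wagner [18].
- For LO the same conclusion holds with exponent $1/4$, under a hypothesis on programs with very few bits (Theorem 4.3).

The usual encodings of circuits by inequalities multiply errors at every gate, so they are informative only when the gap is exponentially small. We instead store each state as a nearly orthogonal fingerprint inside a moment matrix, so that a gate adds an error of only $O(1/T)$. The main task is to certify this with matrices of order close to $T$.

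Several ingredients are borrowed. Moment matrices are as in Lasserre [19], and the encoding resembles quantum fingerprinting [20]. Low-degree extensions were used to obtain robust games and linear programs in [21, 22], with reductions of quasi-polynomial size. The walk in Sect. 3.2 is a simplified form of Ta-Shma's construction [23], which was studied by sum-of-squares methods, for decoding, in [24]. Reductions that preserve exponents of parallel time go back to Condon [25]. To our knowledge, the size bound in Theorem 3.1 and the resulting reduction are new.

Section 2 fixes the computational model and the tools. Section 3 constructs the fingerprints and the hard problems, which are analyzed in Sect. 4. Section 5 lists the limitations and some open questions.

## 2 Normalized Problems, Reversible Programs, and Positive Functionals

Let $K$ be a symmetric cone of rank $r$, with identity $e$ and the trace inner product. We consider

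$$\text{(SOP)}\ \ \min\{\langle c,x\rangle: Ax=b,\ x\in K\},\qquad \text{(SOD)}\ \ \max\{b^Ty: A^Ty+s=c,\ s\in K\}.$$

In the SDO case, $K$ is a product of cones of real positive semidefinite matrices, and $r$ is the sum of their orders. In the LO case all orders are one.

**Definition 2.1** A problem is *normalized* iff $A$ is integral and has full row rank, $b=Ae$, and $c=e$.

For a normalized problem, $(x,y,s)=(e,0,e)$ is the $\mu$-center for $\mu=1$, and the optimal value $\mathrm{opt}$ lies in $[0,r]$.

**Theorem 2.1** (Theorem 4.1 in [4]) *Let $r\ge4$. Started at $x^0=s^0=e$, the full Nesterov–Todd step algorithm returns a feasible pair with $\langle x,s\rangle\le\varepsilon$ after $O(\sqrt r\log(r/\varepsilon))$ iterations.*

**Definition 2.2** For $0<\rho<1$, the task $\mathrm{GAP}_\rho$ is to find, for a normalized problem, an interval of length at most $\rho r$ that contains $\mathrm{opt}$.

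Any feasible pair with gap at most $\rho r$ gives such an interval. Thus $O(\sqrt r)$ full steps solve $\mathrm{GAP}_\rho$ for fixed $\rho$.

A *parallel algorithm* is a uniform family of Boolean circuits of bounded fan-in, possibly randomized with error probability at most $1/3$. Its *work* is the size and its *time* is the depth. We call it *fast* iff the work is polynomial and the time is polylogarithmic.

Let $F$ be a Boolean circuit of size $S$ with equally many inputs and outputs, and let $F^\tau$ be its $\tau$-fold iterate.

**Hypothesis (H)** There is no $\alpha<1$ for which $F^\tau(a)$ can be computed from $(F,a,\tau)$ with work $(S\tau)^{O(1)}$ in time $S^{O(1)}\tau^\alpha$.

This is a worst-case hypothesis. If it failed, then repeated modular squaring and every iterated hash function could be evaluated in time $\tau^{1-\Omega(1)}$ whenever $\tau$ is a sufficiently large power of $S$. Time-lock puzzles and verifiable delay functions are built on the assumption that this is impossible [18, 26].

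Let $G=\mathbb F_2^n$, with unit vectors $e_1,\dots,e_n$.

**Definition 2.3** A *gate* is a map $u\mapsto u+\beta(u_i,u_j)e_l$ on $G$, where $i,j,l$ are distinct and $\beta$ is any Boolean function of two bits. A *program* is a sequence of gates $U_1,\dots,U_T$. Its states are $a_0=0$ and $a_t=U_ta_{t-1}$. It *returns* iff $a_T=0$.

Every gate is a bijection of $G$. The next lemma is Bennett's reversible simulation [27].

**Lemma 2.1** *Fix $\delta>0$. Given $F$, $a$, $\tau\ge2$, and an index $i$, one can construct a program with $n=O(S\log\tau)$ and $T=O(S\tau^{1+\delta})$ that returns if and only if bit $i$ of $F^\tau(a)$ is zero. The construction is fast in terms of $S\tau$.*

*Proof* With $O(S)$ gates one can evaluate $F$ on a source register using auxiliary bits, add the result to a target register, and clear the auxiliary bits.

Given such a routine for $F^p$, we obtain one for $F^{kp}$ as follows. Make $k$ successive calls through $k-1$ new registers, and then undo the first $k-1$ calls in reverse order. After $\lceil\log_k\tau\rceil$ levels we have a routine for $F^\tau$, if steps with index beyond $\tau$ use the identity in place of $F$. It has $O(S(2k-1)^{\lceil\log_k\tau\rceil})$ gates, which is $O(S\tau^{1+\delta})$ for a large constant $k$.

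The program loads $a$, runs this routine, copies bit $i$ to a new position, and undoes everything except the copy. Each gate can be computed directly from its position in the recursion. □

For $\sigma\in G$, let $\chi_\sigma(u)=(-1)^{\sigma\cdot u}$. For $B\subset G$, let $\mathcal F(B)$ be the real span of the $\chi_\sigma$ with $\sigma\in B$. This space is invariant under the translations $f\mapsto f_a$, where $f_a(u)=f(u+a)$. Moreover, $\mathcal F(B)\mathcal F(B')\subset\mathcal F(B+B')$. We write $[\,\cdot\,]$ for the indicator of a condition and $\mathbb E$ for a uniform average.

**Definition 2.4** Let $\mathcal B$ be a list of subsets of $G$. A linear functional $\ell$ on $\mathbb R^G$ is *$\mathcal B$-positive* iff $\ell(f^2)\ge0$ for all $B\in\mathcal B$ and $f\in\mathcal F(B)$. It *excludes the origin* iff there is an $i$ such that $\ell([u_i=0]f)=0$ for all $f$.

Positivity says that the moment matrices $(\ell(\chi_{\sigma+\sigma'}))_{\sigma,\sigma'\in B}$ are positive semidefinite. If $B$ is a subspace, this matrix is diagonalized by the characters $\vartheta$ of $B$, and its eigenvalues $x_\vartheta$ satisfy

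$$\ell(\chi_\omega)=|B|^{-1}\sum_\vartheta x_\vartheta\,\vartheta(\omega),\qquad\omega\in B.\tag{1}$$

In that case positivity amounts to $|B|$ linear inequalities.

## 3 Fingerprints and the Hard Problems

We need a function that equals one at the origin and whose smallness elsewhere is visible to small moment matrices.

**Definition 3.1** Let $0<\eta<1$. Let $\mathcal B$ be a list of subsets of $G$ containing $0$, and put $\Omega=\bigcup_{B\in\mathcal B}(B+B)$. Let $\varphi$ be the average of a list of characters $\chi_\omega$ with $\omega\in\Omega$. The pair $(\varphi,\mathcal B)$ is an *$\eta$-fingerprint* iff every $\mathcal B$-positive $\ell$ satisfies

(i) $\ell(\varphi)\ge0$;

(ii) $\ell(\varphi)\le\eta\,\ell(1)$ if $\ell$ excludes the origin.

Its *size* is $\sum_{B\in\mathcal B}|B|$. It is *polyhedral* iff every $B$ is a subspace.

Every character equals one at the origin. Taking point evaluations for $\ell$, we therefore get

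$$\varphi(0)=1,\qquad 0\le\varphi(u)\le\eta\quad(u\ne0).\tag{2}$$

### 3.1 A Certificate from Low-Degree Extensions

Let $q$ be a power of two, and let $h\le q$ and $h^d\ge n$. Fix a set $Y\subset\mathbb F_q$ with $h$ elements and distinct points $z^1,\dots,z^n\in Y^d$. For $u\in G$, let $\hat u$ be the polynomial on $\mathbb F_q^d$, of degree less than $h$ in each variable, that equals $u_i$ at $z^i$ and vanishes on the rest of $Y^d$. The map $u\mapsto\hat u$ is $\mathbb F_2$-linear.

For an axis-parallel line $\Lambda\subset\mathbb F_q^d$, let $\Gamma_\Lambda$ be the annihilator of the kernel of $u\mapsto\hat u|_\Lambda$. It is a subspace with at most $q^h$ elements, and $\mathcal F(\Gamma_\Lambda)$ consists of all functions of $\hat u|_\Lambda$. In the same way, the value $\hat u(z)$ defines a subspace $\Gamma_z$ with at most $q$ elements. Put $\Gamma=\bigcup_\Lambda\Gamma_\Lambda$, so that $|\Gamma|\le dq^{d-1+h}$.

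Let $\mathrm{Tr}$ denote the field trace to $\mathbb F_2$. For $z\in\mathbb F_q^d$ and $\zeta\in\mathbb F_q$, define

$$I_z(u)=[\hat u(z)=0],\qquad\chi^{z,\zeta}(u)=(-1)^{\mathrm{Tr}(\zeta\hat u(z))}.$$

Each $\chi^{z,\zeta}$ is a character in $\mathcal F(\Gamma_z)$, and $\mathbb E_\zeta\chi^{z,\zeta}=I_z$. We set

$$g=\mathbb E_zI_z=\mathbb E_{z,\zeta}\,\chi^{z,\zeta}\in\mathcal F(\Gamma).\tag{3}$$

**Lemma 3.1** *For every $i$, the function $dh/q+[u_i=0]-g$ is a sum of squares of functions, each lying in some $\mathcal F(\Gamma_\Lambda)$. Furthermore, $dh/q+[u_i=0]-g^2$ is a sum of squares of functions in $\mathcal F(\Gamma)$.*

*Proof* Let $g_j$ be the average of $I_z$ over the points whose last $d-j$ coordinates agree with those of $z^i$. Then $g_0=[u_i=0]$ and $g_d=g$. The function $g_{j-1}+h/q-g_j$ is an average of functions

$$I_z+h/q-\mathbb E_{z'\in\Lambda}I_{z'},\tag{4}$$

where $\Lambda$ is the line through $z$ in direction $j$.

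If $\hat u(z)=0$, then (4) is clearly nonnegative. Otherwise $\hat u|_\Lambda$ is a nonzero polynomial with fewer than $h$ roots, and (4) is again nonnegative. The square root of (4) depends only on $\hat u|_\Lambda$, so it lies in $\mathcal F(\Gamma_\Lambda)$. Summing over $j$ proves the first statement. The second follows by adding $g-g^2=\mathbb E_z(I_z-g)^2$. □

### 3.2 Fingerprints of Nearly Linear Size

Powers of $g$ decrease the error, but they involve too many characters. We replace the independent samples in such a power by a walk, following the idea of [23].

Fix an integer $k\ge2$. Let $L=\lceil\log_2n\rceil$, let $h$ be the power of two in $[\sqrt L,2\sqrt L)$, and put

$$d=\lceil L/\log_2h\rceil,\qquad q=h^{2k+3},\qquad\lambda=h^{-k}.$$

For $n$ sufficiently large in terms of $k$, we have

$$h\ge3k(2k+3),\qquad n\le h^d\le n^2,\qquad h^h\le n,\qquad dh/q\le h^3/q=\lambda^2.\tag{5}$$

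Let $W=(\mathbb F_q^d\times\mathbb F_q)^k$, with elements $v=(v_1,\dots,v_k)$. As an additive group, $W$ is $\mathbb F_2^w$ with

$$w=k(2k+3)(d+1)\log_2h\le3k(2k+3)h^2\le h^3.$$

Let $Z$ be the list of the vectors $(\mathrm{Tr}(\zeta'\zeta^p))_{0\le p<w}$, where $\zeta,\zeta'$ range over the field with $h^{k+3}$ elements. This is a small-bias set of Alon et al. [28]. We have $|Z|=h^{2k+6}$. By (5), each of $|W|$, $|Z|$, and $|\Gamma|$ is at most $n^{O(1)}$, with an exponent depending on $k$.

Define matrices indexed by $W$ through

$$(Hf)_v=\mathbb E_{v'\in Z}f_{v+v'},\qquad(Jf)_v=\mathbb E_{v'\in W}f_{v+v'},\qquad E=H-J.$$

The eigenvalue of $H$ at a nontrivial character of $W$ is the proportion of roots $\zeta$ of a nonzero polynomial of degree less than $w$. Hence, in the spectral norm,

$$\|E\|\le w/h^{k+3}\le\lambda,\qquad\|J\|=1.\tag{6}$$

We apply these matrices to vectors $f=(f_v)_{v\in W}$ whose entries are functions on $G$. Put

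$$(\Pi_pf)_v=\chi^{v_p}f_v\quad(1\le p\le k),\qquad R=\Pi_kH\,\Pi_{k-1}H\cdots\Pi_1H.$$

**Lemma 3.2** *With empty products equal to the identity, one has*

$$R=\Pi_kE\cdots\Pi_1E+\sum_{1\le i\le j\le k}(\Pi_kE\cdots\Pi_{j+1}E)\,\Pi_j\,g^{j-i}J\,(\Pi_{i-1}E\cdots\Pi_1E).\tag{7}$$

*Proof* Let $i<j$, and let each of $M_{i+1},\dots,M_{j-1}$ be $H$ or $J$. We claim that

$$J\,\Pi_{j-1}M_{j-1}\Pi_{j-2}\cdots M_{i+1}\Pi_i\,J=g^{j-i}J.\tag{8}$$

The left side is $J$ times the expectation of $\prod_{p=i}^{j-1}\chi^{v^{(p)}_p}$. Here $v^{(j-1)}$ is uniform on $W$, and $v^{(p-1)}$ is obtained from $v^{(p)}$ by adding an independent increment from $Z$ or $W$. Condition on all the increments. Then $v_p^{(p)}$ is a fixed translate of $v_p^{(j-1)}$. The indices $p$ are distinct, so these elements are independent and uniform. Thus (3) gives (8).

The right side of (8) does not depend on the choice of the $M_p$. By multilinearity, the left side vanishes if each $M_p$ is $E$ or $J$ and at least one is $E$. Now substitute $H=J+E$ in $R$ and expand. A term can survive only if it has no factor $J$, or if its factors $J$ occupy consecutive positions $i,\dots,j$. Evaluating the latter terms by (8) yields (7). □

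For a $\{B\}$-positive functional $\ell$, the formula $\|f\|_\ell^2=\mathbb E_v\,\ell(f_v^2)$ defines a seminorm on $\mathcal F(B)^W$. Below, $k\Gamma$ denotes the $k$-fold sumset of $\Gamma$.

**Lemma 3.3** *Let $\ell$ be $\{B\}$-positive and exclude the origin. If $B'+k\Gamma\subset B$ and $f\in\mathcal F(B')^W$, then*

$$\|Rf\|_\ell\le h^{-(k^2-k-1)}\|f\|_\ell.$$

*Proof* Every term of (7) contains exactly $k$ multiplications by some $\Pi_p$ or by $g$. Each of them enlarges the set of frequencies by at most a summand $\Gamma$, and $0\in\Gamma$. So every intermediate vector $f'$ lies in $\mathcal F(B)^W$. Those to which $g$ is applied lie in $\mathcal F(B'+(k-1)\Gamma)^W$.

Characters square to one, so $\|\Pi_pf'\|_\ell=\|f'\|_\ell$. The Gram matrix $(\ell(f'_vf'_{v'}))$ is positive semidefinite, so (6) gives

$$\|Jf'\|_\ell\le\|f'\|_\ell,\qquad\|Ef'\|_\ell\le\lambda\|f'\|_\ell.$$

For a multiplication by $g$, take the coordinate $i$ through which $\ell$ excludes the origin. Multiply the second sum of squares in Lemma 3.1 by $(f'_v)^2$. The result is a sum of squares of functions in $\mathcal F(B)$. Applying $\ell$ removes the term with $[u_i=0]$, and (5) gives $\|gf'\|_\ell\le\lambda\|f'\|_\ell$.

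Each term of (7) has at least $k-1$ factors $E$ or $g$, and there are at most $k^2\le h$ terms. Therefore $\|Rf\|_\ell\le h\lambda^{k-1}\|f\|_\ell$, which is the stated bound. □

**Theorem 3.1** *For every $\delta>0$ there are constants $C$ and $n_0$ such that, for all $n\ge n_0$ and $0<\eta<1$, there is an $\eta$-fingerprint of size at most $n^C\eta^{-1-\delta}$. Its construction is fast in terms of $n/\eta$.*

*Proof* Choose $k\ge2$ with $k^2+3k\le(1+\delta)(k^2-k-1)$. Let $P$ be the least positive integer with $h^{-2P(k^2-k-1)}\le\eta$. By minimality,

$$|Z|^{kP}=|Z|^k\,h^{2(P-1)(k^2+3k)}\le|Z|^k\eta^{-1-\delta}.\tag{9}$$

Let $\mathbf 1$ be the vector whose entries are all the constant function one. Each entry of $R^p\mathbf 1$ is an average of $|Z|^{kp}$ characters, one for each sequence of increments. Let $\Sigma_p$ be the set of frequencies of all these characters. Define

$$B=\bigcup_{p=0}^P(\Sigma_p+k\Gamma),\qquad\varphi=\big(\mathbb E_v(R^P\mathbf 1)_v\big)^2.$$

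Then $|B|\le2|W||\Gamma|^k|Z|^{kP}$, and (9) gives the size bound.

The function $\varphi$ is the square of an element of $\mathcal F(B)$, so (i) holds. If $\ell$ also excludes the origin, then $P$ applications of Lemma 3.3 give

$$\ell(\varphi)=\|JR^P\mathbf 1\|_\ell^2\le h^{-2P(k^2-k-1)}\|\mathbf 1\|_\ell^2\le\eta\,\ell(1).$$

Finally, $B$ and the characters of $\varphi$ form lists of length $(n/\eta)^{O(1)}$. Each item is obtained from its index by Lagrange interpolation and additions, over fields with $(\log n)^{O(1)}$ elements. All items can be computed in parallel, and duplicates in $B$ can be removed by sorting. □

### 3.3 Polyhedral Fingerprints

When $n$ is very small, the powers of $g$ can be used directly.

**Lemma 3.4** *Fix $0<\gamma<2$ and $\delta>0$. For all sufficiently small $\eta$ and all $n\le(\log_2(1/\eta))^\gamma$, there is a polyhedral $\eta$-fingerprint of size at most $\eta^{-3-\delta}$. Its construction is fast in terms of $1/\eta$.*

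*Proof* Put $L=\log_2(1/\eta)$, $d=2$, and $h=\lceil L^{\gamma/2}\rceil$. For a large constant $k$, let $q$ be the power of two in $[L^k,2L^k)$. For small $\eta$ we have $2h\le L$, and so $2h/q\le q^{-(1-1/k)}$. Let $P$ be the least integer with $q^{-P(1-1/k)}\le\eta$.

Take $\varphi=g^P$, and let $\mathcal B$ list all the subspaces $\Gamma_\Lambda+\Gamma_{z_1}+\dots+\Gamma_{z_P}$. For $p\le P$, the function $g^p$ is the average of the squares $(I_{z_1}\cdots I_{z_p})^2$. This proves (i).

Suppose that $\ell$ is $\mathcal B$-positive and excludes the origin. Multiplying the first sum of squares in Lemma 3.1 by $g^p$ gives $\ell(g^{p+1})\le(2h/q)\,\ell(g^p)$ for $p<P$. This proves (ii).

The size is at most

$$2q\cdot q^{2P}\cdot q^{h+P}\le2q^{h+4}\eta^{-3k/(k-1)}.$$

Since $\gamma<2$, we have $q^{h+4}=\eta^{-o(1)}$, and a large $k$ gives the bound. The lists are generated in parallel as before. □

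### 3.4 The Problem Associated with a Program

Let $U_1,\dots,U_T$ be a program, and write $(U_t^*f)(u)=f(U_tu)$. Let $\kappa\ge2$ be an integer with $2^n\ge4\kappa$, and let $(\varphi,\mathcal B)$ be an $\eta$-fingerprint with $\eta=1/(4\kappa T)$. By (2),

$$0\le\nu:=\mathbb E_u\varphi(u)\le\eta+2^{-n}\le\frac1{2\kappa}.\tag{10}$$

Let $\mathcal D$ list the sets $B+\{0,e_i,e_j,e_i+e_j\}$ with $B\in\mathcal B$ and $i<j$. Put

$$N=\sum_{D\in\mathcal D}|D|\le2n^2\sum_{B\in\mathcal B}|B|,\qquad M=\kappa\big((T+1)N+2\big).$$

The variables are scalars $\xi_0,\dots,\xi_M$ and symmetric matrices $X_{t,D}$ indexed by $D$, for $0\le t\le T$ and $D\in\mathcal D$. The rank is

$$r=(T+1)N+M+1.\tag{11}$$

The *coordinates* at time $t$ are the entries $X_{t,D}(\sigma,\sigma')$ on or above the diagonal. Such an entry has the *label* $\sigma+\sigma'$.

If the fingerprint is polyhedral, we instead take each $X_{t,D}$ to be diagonal, with entries $x_\vartheta$ indexed by the characters of $D$. Its coordinates are then the linear forms on the right of (1), with labels $\omega\in D$. This gives an LO problem.

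In both cases, the coordinates and the $\xi_p$ form a linear coordinate system on the space of variables. For each time and each nonzero label, we call the first coordinate with that label *leading*. We define a functional $\ell_t$ as follows: $\ell_t(1)=1$, and $\ell_t(\chi_\omega)$ is the leading coordinate with label $\omega$ at time $t$, or zero if there is none. The problem is displayed in Fig. 1.

> Minimize $\ \sum_{t,D}\operatorname{tr}X_{t,D}+\sum_{p=0}^M\xi_p\ $ over $X_{t,D}\succeq0$ and $\xi_p\ge0$, subject to:
>
> (a) every coordinate with label $0$ equals $1$;
>
> (b) every other nonleading coordinate equals the leading one with the same time and label;
>
> (c) $\ell_t(\chi_\omega)=\ell_{t-1}(U_t^*\chi_\omega)$ for $1\le t\le T$ and $\omega\in\Omega\setminus\{0\}$;
>
> (d) $\ell_0(\varphi)+(1-\nu)\xi_p=1$ for $1\le p\le M$;
>
> (e) $\ell_T(\varphi)+(1/\kappa-\nu)\xi_0=1/\kappa$.

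**Fig. 1** The problem associated with a program

Under (a) and (b), the conic constraints at time $t$ say exactly that $\ell_t$ is $\mathcal D$-positive. By (d), $\xi_1=\dots=\xi_M$. Hence the objective value of a feasible point is

$$(T+1)N+\xi_0+M\xi_1.\tag{12}$$

## 4 Analysis of the Reduction

We first check the normalization, then locate the optimal value, and finally derive the lower bounds.

**Lemma 4.1** *After its equations are multiplied by positive integers, the problem in Fig. 1 is normalized. For fixed $\kappa$ and the fingerprints of Sect. 3, its entries have absolute value $r^{O(1)}$.*

*Proof* The objective is $\langle e,x\rangle$. At $x=e$, the coordinates with label $0$ equal one and all others vanish. Thus every $\ell_t$ is the uniform average on $G$, and every $\xi_p$ is one. Equations (a), (b), (d), and (e) follow at once. Equation (c) holds because $U_t$ is a bijection. Hence $b=Ae$.

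Assign a variable to each equation. In (a) and (b) it is the coordinate being prescribed, in (c) it is $\ell_t(\chi_\omega)$, and in (d) and (e) it is the scalar variable. List the equations (c) by increasing $t$, followed by all the others. The assigned variables are distinct, and their columns form a triangular matrix with nonzero diagonal. So $A$ has full row rank.

The Fourier coefficients of $U_t^*\chi_\omega$ lie in $\{0,\pm\frac12,\pm1\}$. Those of $\varphi$ have a common denominator $(nT)^{O(1)}$, and (1) contributes powers of two not exceeding $r$. Since $r\ge\max\{n,T\}$, clearing denominators gives entries of size $r^{O(1)}$. □

**Lemma 4.2** *If the program does not return, then $\mathrm{opt}\le r/\kappa$.*

*Proof* At time $t$, give every coordinate with label $\omega$ the value $\chi_\omega(a_t)$. These are the moments of evaluation at $a_t$, so the conic constraints and (a)–(c) hold. Since $\varphi(a_0)=1$, equation (d) gives $\xi_1=0$. Since $a_T\ne0$, relations (2) and (10) give

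$$\xi_0=\frac{1/\kappa-\varphi(a_T)}{1/\kappa-\nu}\in[0,2].$$

By (12), the objective value is at most $(T+1)N+2=M/\kappa\le r/\kappa$. □

The next lemma shows that errors accumulate only additively along the computation.

**Lemma 4.3** *For a feasible point, put $p_t=\ell_t(\varphi_{a_t})$. Then $p_t\ge p_{t-1}-\eta$ for $1\le t\le T$.*

*Proof* Write $U_tu=u+\beta(u_i,u_j)e_l$. For $o\in\mathbb F_2^2$, let $\pi_o=[(u_i,u_j)=o]$. For $a\in G$, define

$$\ell^{o,a}(f)=\ell_{t-1}(\pi_of_a).$$

If $B\in\mathcal B$ and $f\in\mathcal F(B)$, then $\pi_of_a\in\mathcal F(D)$ for some $D\in\mathcal D$. Since $\pi_o^2=\pi_o$, it follows that every $\ell^{o,a}$ is $\mathcal B$-positive. In particular, the numbers $\ell_{t-1}(\pi_o)$ are nonnegative. They sum to one.

We have $\varphi_{a_t}\in\mathcal F(\Omega)$, so (c) gives

$$p_t=\ell_{t-1}(U_t^*\varphi_{a_t})=\sum_o\ell^{o,\,a_t+\beta(o)e_l}(\varphi).$$

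Every term is nonnegative by Definition 3.1(i). Let $o^*$ consist of bits $i$ and $j$ of $a_{t-1}$, so that $a_t+\beta(o^*)e_l=a_{t-1}$. Keeping only this term, we obtain

$$p_t\ge\ell^{o^*,a_{t-1}}(\varphi)=p_{t-1}-\sum_{o\ne o^*}\ell^{o,a_{t-1}}(\varphi).\tag{13}$$

If $o\ne o^*$, then $\pi_o$ forces one of the bits $i,j$ of $u+a_{t-1}$ to equal one. Hence $\ell^{o,a_{t-1}}$ excludes the origin. By Definition 3.1(ii), the sum in (13) is at most $\eta\sum_{o\ne o^*}\ell_{t-1}(\pi_o)\le\eta$. □

**Lemma 4.4** *If the program returns, then $\mathrm{opt}\ge(1-3/\kappa)r$.*

*Proof* Take any feasible point. From (d) we have $p_0\ge1-\xi_1$. Since $a_T=0$, equation (e) gives $p_T\le1/\kappa$. Lemma 4.3 yields

$$1/\kappa\ge1-\xi_1-T\eta,$$

and so $\xi_1\ge1-2/\kappa$. By (11), $M\ge(1-1/\kappa)r$. The bound now follows from (12). □

**Theorem 4.1** *Fix $\delta>0$ and $0<\varepsilon<1/2$. There is a fast deterministic algorithm that maps a program with $T$ gates on $n$ bits to a normalized SDO problem of rank*

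$$r\le n^{O(1)}T^{2+\delta},$$

*with entries of absolute value $r^{O(1)}$. If the program returns, then $\mathrm{opt}\ge(1-\varepsilon)r$. Otherwise $\mathrm{opt}\le\varepsilon r$. The implied constants depend only on $\delta$ and $\varepsilon$.*

*Proof* Take $\kappa=\lceil3/\varepsilon\rceil$, and add unused bits until $n\ge n_0$ and $2^n\ge4\kappa$. Use the fingerprint of Theorem 3.1 in Fig. 1. Then $N\le n^{O(1)}T^{1+\delta}$, and (11) bounds the rank. The leading coordinates and the coefficients of $\varphi$ are found by sorting and counting, after which all equations can be written in parallel. The remaining assertions are Lemmas 4.1, 4.2, and 4.4. □

We say that an algorithm for $\mathrm{GAP}_\rho$ has *exponent* $\alpha$ iff its work is polynomial in the input length and its time is at most $r^\alpha$ times a polylogarithm of that length.

**Theorem 4.2** *Suppose that, for some $\rho<1$, the task $\mathrm{GAP}_\rho$ for SDO has a parallel algorithm with exponent $\alpha\ge0$. Then, for every $\delta>0$, one can compute $F^\tau(a)$ with work $(S\tau)^{O(1)}$ in time $S^{O(1)}\tau^{2\alpha+\delta}$. In particular, (H) implies $\alpha\ge1/2$.*

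*Proof* Choose $\varepsilon<(1-\rho)/2$. An interval of length $\rho r$ cannot meet both $[0,\varepsilon r]$ and $[(1-\varepsilon)r,r]$. By Theorem 4.1, solving $\mathrm{GAP}_\rho$ therefore decides whether a program returns.

For all output bits of $F^\tau(a)$ in parallel, apply Lemma 2.1 and Theorem 4.1 with a parameter $\delta'>0$. The resulting problems have rank

$$r\le(S\log\tau)^{O(1)}\tau^{(1+\delta')(2+\delta')}.$$

Solve each of them $O(\log S)$ times in parallel and take majority decisions. The work is polynomial, and for small $\delta'$ the time is as stated. □

**Corollary 4.1** *Assume (H), and fix $\rho<1$ and $\alpha<1/2$. Consider an iterative method whose initialization and iterations each take polynomial work and polylogarithmic time, measured in the length of the input problem. Such a method cannot reduce the gap of every normalized SDO problem from $r$ to $\rho r$ in $O(r^\alpha)$ iterations. Nor can it have the iteration bound $O(r^\alpha\log(r/\varepsilon))$ for reaching gap $\varepsilon$.*

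*Proof* Either bound, with $\varepsilon=\rho r$ in the second, gives an algorithm for $\mathrm{GAP}_\rho$ with exponent $\alpha$. □

*Remark 4.1* Linear systems, inverses, and determinants have fast algorithms [29], as does the approximation of eigenvalues to polynomially many digits [30]. An iteration in Corollary 4.1 may perform polynomially many such operations simultaneously, and polylogarithmically many in succession. Thus scalings, transformations, weights, and corrections built from these operations are all covered, provided that the method can be run with numbers of polynomial length.

**Theorem 4.3** *Fix $1<\gamma<2$. Assume that there is no $\alpha'<1$ for which one can decide, with work $T^{O(1)}$ in time $O(T^{\alpha'})$, whether a program with $T$ gates on $n\le(\log_2T)^\gamma$ bits returns. Then, for every $\rho<1$, every parallel algorithm for $\mathrm{GAP}_\rho$ for LO has exponent at least $1/4$.*

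*Proof* Use the fingerprint of Lemma 3.4 in Fig. 1. For every $\delta>0$ and all large $T$, this gives a normalized LO problem of rank $O(n^2T^{4+\delta})$, to which Lemmas 4.2 and 4.4 apply. Take $\kappa>6/(1-\rho)$. As in Theorem 4.2, an algorithm with exponent $\alpha$ decides whether the program returns in time $T^{(4+\delta)\alpha+o(1)}$. If $\alpha<1/4$, a small $\delta$ contradicts the assumption. □

## 5 Conclusions and Remarks

A semidefinite problem of rank about $T^2$ can carry $T$ steps of an arbitrary computation on few bits. The encoding is robust enough that any fixed-factor reduction of the initial gap reveals the outcome. Under (H), the exponent in the $O(\sqrt r)$ bound for full Nesterov–Todd steps is therefore optimal for SO among all methods with fast iterations.

The reduction is unconditional, but the lower bound is not. Some hypothesis is currently unavoidable, since $\mathrm{GAP}_\rho$ is solvable in polynomial time and an unconditional bound would separate NC from P. The result concerns the bit model. It does not exclude savings of a factor $r^{o(1)}$, and it does not show that the factor $\log(1/\varepsilon)$ is necessary.

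Three questions remain open. For LO, Theorem 4.3 leaves a gap between the exponents $1/4$ and $1/2$, and its hypothesis concerns much narrower computations than (H). For SOCO we know no better bound than the one inherited from LO. Finally, our SDO problems have at least $r$ equations, and we have not determined the best exponent in terms of the number of equations.
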